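\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nn}{\nonumber}
\newcommand{\const}[1]{{\mathcal{#1}}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\bw}{\mathcal{B}}
\newcommand{\vs}{\,\|\,}

\begin{document}

\title{An Elementary Proof of the Upper Bound on the Capacity of the
Discretized Nonlinear Schr\"odinger Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Yousefi, Kramer and Kschischang showed that the stochastic nonlinear
Schr\"odinger (NLS) channel, discretized to finitely many Fourier modes
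with white Gaussian noise of equal strength in each, has capacity at most
$\log(1+\snr)$ per mode under an average power constraint. A short proof
is given that does not invoke the entropy power inequality. The main step
uses only the chain rule and data processing for relative entropy.
\end{abstract}

\section{Introduction}

The capacity of the nonlinear dispersive optical fiber is known only
through bounds. The basic upper bound is due to Yousefi, Kramer and
Kschischang \cite{ykk}. For the stochastic nonlinear Schr\"odinger (NLS)
equation restricted to finitely many Fourier modes, each driven by white
Gaussian noise of the same strength, it reads
\begin{equation}
C\leq\log(1+\snr),\qquad \snr\eqdef\const P_0/\sigma^2(z).
\label{eq:bound}
\end{equation}
In \eqref{eq:bound}, $C$ is the capacity per mode, $\const P_0$ limits the
average input power, and $\sigma^2(z)$ is the noise power collected over a
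link of length $z$.

The proof in \cite{ykk}, like its companion \cite{kyk} for the split-step
model, applies the entropy power inequality (EPI) wherever noise enters
the link. The EPI carries the difficulty of these proofs. In \cite{ykk} it
is traced to Young's inequality with the sharp constant. Other routes to it
integrate a derivative identity for Fisher information or mean-square
error \cite{stam,gsv}, or construct a transport map and estimate its
Jacobian \cite{rioul}. A related entropy comparison for divergence-free
drifts is derived in \cite{hrr} from the Riesz rearrangement inequality.

This paper proves \eqref{eq:bound} with none of these tools. The signal is
written as the average of $m$ exchangeable vectors, in such a way that
adding Gaussian noise amounts to averaging only $k$ of them. By the chain
rule, $k$ of the vectors carry at most a fraction $k/m$ of the total
relative entropy to pure noise. On a link cut into $N$ equal pieces the
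fractions are $\frac12,\frac23,\ldots,\frac{N-1}{N}$, and their product
$1/N$ is exactly the factor that \eqref{eq:bound} requires. No entropy is
differentiated, and no regularity of densities is needed.

Conservation of energy and volume, and the cutting of the link, are taken
from \cite{ykk,kyk}. The inequality in Lemma~\ref{lem:noise} is the known
Gaussian strong data processing inequality, usually derived from the
logarithmic Sobolev inequality \cite{gross}; see
\cite[Theorem~1.6]{ko}. Its proof here adapts the symmetry argument of
Kamath and Nair \cite{kn} for sums of independent and identically
distributed (i.i.d.) variables, whose core is Han's inequality \cite{han}.
The contribution of this paper is to show that this finite argument
suffices for \eqref{eq:bound}. All of these steps are proved below.

Logarithms are natural, $j=\sqrt{-1}$, and $\norm{\cdot}$ is the Euclidean
norm on $\Complex^n$. The white Gaussian law with variance $s$ per mode,
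and also its density, is denoted by
\[
\gamma_s(q)\eqdef(\pi s)^{-n}\exp(-\norm{q}^2/s).
\]
Inside the relative entropy, or divergence,
$D(\cdot\vs\cdot)\in[0,\infty]$, a random vector stands for its law. The
conditional divergence $D(Y\vs\mu\mid X)$ is the average of
$D(P_{Y|X=x}\vs\mu)$ over the law of $X$. Three textbook properties are
used \cite{de,pw}. First, $D$ does not increase when both arguments pass
through the same channel (data processing). Second, $D$ is jointly lower
semicontinuous under weak convergence. Third, it obeys the chain rule,
which we need in the forms
\begin{IEEEeqnarray}{rCl}
D(X,Y\vs\mu'\times\mu)&=&D(X\vs\mu')+D(Y\vs\mu\mid X),
\IEEEeqnarraynumspace\label{eq:chain}\\
D(Y\vs\mu\mid X)&=&D(Y\vs\mu)+I(X;Y).
\label{eq:golden}
\end{IEEEeqnarray}

\section{Channel Model and Its Discretization}

The starting point of \cite{ykk} is the equation
\[
j\partial_zQ=\partial_{tt}Q+2|Q|^2Q+W,
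\]
where the noise $W$ has spectral density $\sigma_0^2>0$ and bandwidth
$\bw$. Expanding $Q$ in a Fourier series of period $1/f_0$ and keeping
$n=\bw/f_0$ modes leads to the channel studied there
\cite[Section~II]{ykk}. In integral form, the vector $Q(z)\in\Complex^n$
of Fourier coefficients satisfies
\begin{equation}
Q(z)=X+\int_0^z b(\zeta,Q(\zeta))\,\der\zeta+B(z),
\label{eq:channel}
\end{equation}
where $X=Q(0)$ is the input and
\[
b_k(z,q)\eqdef-2j\sum_{l+m-r=k}e^{j\Omega_{lmrk}z}\,q_lq_mq_r^*.
\]
All indices lie in $\{1,\ldots,n\}$, and
$\Omega_{lmrk}\eqdef(2\pi f_0)^2(l^2+m^2-r^2-k^2)$. The integrated noise
$B$ is a Brownian motion in $\Complex^n$, independent of $X$, with
\[
B(z)\sim\gamma_\nu,\qquad \nu\eqdef f_0\sigma_0^2z,\qquad
\sigma^2(z)\eqdef\bw\sigma_0^2z=n\nu.
\]
The capacity $C$ is the supremum of $\frac1nI(X;Q(z))$ over inputs with
$\E\norm{X}^2\leq\const P_0$. Thus \eqref{eq:bound} is the following
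statement.

\begin{theorem}[Yousefi, Kramer and Kschischang]
\label{thm:main}
In the channel \eqref{eq:channel}, for all $n\geq1$, all $z>0$ and every
input with $\E\norm{X}^2\leq\const P_0$,
\[
\frac1nI(X;Q(z))\leq\log\Bigl(1+\frac{\const P_0}{\sigma^2(z)}\Bigr).
\]
\end{theorem}

To prove it, cut the link at the points $z_i=iz/N$ and add the noise of
each piece at its end. The result is the cascade
\begin{equation}
Y_0=X,\qquad Y_i=T_i(Y_{i-1})+V_i,\quad 1\leq i\leq N.
\label{eq:cascade}
\end{equation}
Here $T_i$ is the solution map of $\partial_\zeta q=b(\zeta,q)$ from
$z_{i-1}$ to $z_i$, and the $V_i\eqdef B(z_i)-B(z_{i-1})$ are i.i.d.\ with
law $\gamma_\epsilon$, $\epsilon\eqdef\nu/N$. As $N\to\infty$, $Y_N\to
Q(z)$ almost surely; this routine fact is checked in
Appendix~\ref{app:limit}.

By \eqref{eq:golden}, $I(X;Y_N)$ is the gap between the conditional
divergence $D(Y_N\vs\gamma_\nu\mid X)$ and the output divergence
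$D(Y_N\vs\gamma_\nu)$. The next section bounds both in terms of
\[
\rho\eqdef\E\norm{X}^2/(n\nu)\leq\snr.
\]

\section{Upper Bound}

\subsection{Lower Bound on the Output Divergence}

\begin{lemma}[Invariance of White Noise under $T_i$]
\label{lem:flow}
Each $T_i$ preserves the norm and maps $\gamma_s$ to itself for every
$s>0$.
\end{lemma}

\begin{proof}
Exchanging $(l,m)$ with $(r,k)$ conjugates the sum on the right of
\[
\sum_kq_k^*b_k=-2j\sum_{l+m=r+k}e^{j\Omega_{lmrk}z}q_lq_mq_r^*q_k^*,
\]
so that sum is real. Hence
$\partial_z\norm{q}^2=2\Re\sum_kq_k^*b_k=0$ along noiseless solutions. In
particular they exist for all $z$, and $T_i$ is a diffeomorphism.

In $b_k$, the choice $l=k$ forces $m=r$, the choice $m=k$ forces $l=r$,
and in both cases $\Omega_{lmrk}=0$. Thus, with $q^*$ held fixed,
$\partial b_k/\partial q_k=-4j\norm{q}^2$. As a vector field on
$\Reals^{2n}$, $b$ therefore has
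$\operatorname{div}b=2\Re\sum_k\partial b_k/\partial q_k=0$, so its flow
preserves volume (Liouville's theorem). Since the density $\gamma_s$
depends only on the norm, it is preserved too.
\end{proof}

Each $V_i$ has zero mean and is independent of $Y_{i-1}$, so
Lemma~\ref{lem:flow} gives
$\E\norm{Y_N}^2=\E\norm{X}^2+n\nu=n(1+\rho)\nu$. Therefore
\begin{IEEEeqnarray}{rCl}
D(Y_N\vs\gamma_\nu)&=&D(Y_N\vs\gamma_{(1+\rho)\nu})
+\E\log\frac{\gamma_{(1+\rho)\nu}(Y_N)}{\gamma_\nu(Y_N)}\nn\\
&\geq&\frac{\rho\,\E\norm{Y_N}^2}{(1+\rho)\nu}-n\log(1+\rho)\nn\\
&=&n\rho-n\log(1+\rho).
\label{eq:output}
\end{IEEEeqnarray}

\subsection{Upper Bound on the Conditional Divergence}

\begin{lemma}[Contraction of the Divergence by Noise]
\label{lem:noise}
Let $s,t>0$ satisfy $s/(s+t)=k/m$ for integers $1\leq k<m$. If $U$ is any
random vector in $\Complex^n$ and $V\sim\gamma_t$ is independent of $U$,
then
\[
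D(U+V\vs\gamma_{s+t})\leq\frac km\,D(U\vs\gamma_s).
\]
\end{lemma}

\begin{proof}
Take $G_1,\ldots,G_m$ i.i.d.\ with law $\gamma_{ms}$ and independent of
$U$. Let $M_i$ be the average of the first $i$ of them, so that
$M_m\sim\gamma_s$ and $M_k\sim\gamma_{s+t}$. The residuals $G_i-M_m$ are
uncorrelated with $M_m$ and jointly Gaussian with it, hence jointly
independent of it. In particular $M_k-M_m\sim\gamma_t$. Now replace the
average $M_m$ by $U$:
\[
A_i\eqdef U+(G_i-M_m),\qquad 1\leq i\leq m.
\]
Writing $A^i=(A_1,\ldots,A_i)$, and likewise $G^i$, we have
\begin{IEEEeqnarray*}{rCl}
D(U+V\vs\gamma_{s+t})&\overset{(a)}{\leq}&D(A^k\vs G^k)\\
&\overset{(b)}{\leq}&\frac km\,D(A^m\vs G^m)
\overset{(c)}{\leq}\frac km\,D(U\vs\gamma_s).
\end{IEEEeqnarray*}
Step $(a)$ is data processing: averaging sends $G^k$ to $M_k$, and sends
$A^k$ to $U+(M_k-M_m)$, which has the law of $U+V$. Step $(c)$ is also
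data processing: adding the independent residuals sends $U$ to $A^m$ and
$M_m$ to $G^m$. For step $(b)$, \eqref{eq:chain} gives
$D(A^i\vs G^i)=d_1+\cdots+d_i$ with
$d_i\eqdef D(A_i\vs\gamma_{ms}\mid A^{i-1})$. The law of $A^m$ is
invariant under permutations, so by \eqref{eq:golden}
\[
d_i=D(A_m\vs\gamma_{ms})+I(A^{i-1};A_m).
\]
This is nondecreasing in $i$. Hence the average of $d_1,\ldots,d_k$ is at
most that of $d_1,\ldots,d_m$, which is $(b)$.
\end{proof}

Fix the input $X=x$ in \eqref{eq:cascade}. Then $Y_1$ has the law
$\gamma_\epsilon$ shifted by a vector of norm $\norm{x}$, so
$D(Y_1\vs\gamma_\epsilon)=\norm{x}^2/\epsilon$. For $1\leq i<N$,
\begin{IEEEeqnarray*}{rCl}
D(Y_{i+1}\vs\gamma_{(i+1)\epsilon})
&\leq&\frac{i}{i+1}\,D(T_{i+1}(Y_i)\vs\gamma_{i\epsilon})\\
&\leq&\frac{i}{i+1}\,D(Y_i\vs\gamma_{i\epsilon}),
\end{IEEEeqnarray*}
first by Lemma~\ref{lem:noise}, and then by Lemma~\ref{lem:flow} and data
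processing. The factors multiply to $1/N$, and $N\epsilon=\nu$. Thus
\begin{equation}
D(P_{Y_N|X=x}\vs\gamma_\nu)\leq\norm{x}^2/\nu.
\label{eq:conditional}
\end{equation}

Averaging over $x$ gives $D(Y_N\vs\gamma_\nu\mid X)\leq n\rho$. Together
with \eqref{eq:golden} and \eqref{eq:output}, this yields
\begin{equation}
I(X;Y_N)\leq n\log(1+\rho)\leq n\log(1+\snr).
\label{eq:cascade-bound}
\end{equation}
Finally, since $Y_N\to Q(z)$ almost surely, the joint law of $(X,Y_N)$ and
the product of its marginals both converge weakly. Lower semicontinuity
gives $I(X;Q(z))\leq\liminf_NI(X;Y_N)$, and Theorem~\ref{thm:main}
follows.\hfill$\square$

\begin{remark}[Relation to Differential Entropy]
If $U$ has finite power and finite differential entropy $h(U)$, then
\begin{equation}
D(U\vs\gamma_s)=n\log(\pi s)+\E\norm{U}^2/s-h(U).
\label{eq:entropy}
\end{equation}
So \eqref{eq:conditional} says that $h(Y_N|X=x)\geq n\log(\pi e\nu)$,
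which is the estimate that \cite{ykk,kyk} draw from the EPI. In the same
terms, Lemma~\ref{lem:noise} is Lieb's form of the EPI \cite{lieb} in the
special case of one white Gaussian summand and a rational weight. The
simplification comes from needing only this case, where symmetry does the
work.
\end{remark}

\begin{remark}[Other Conservative Channels]
Only three properties of $b$ are used: it is smooth,
$\Re\sum_kq_k^*b_k=0$, and $\operatorname{div}b=0$. The proof thus covers
every smooth Hamiltonian system on $\Complex^n$ that conserves
$\norm{q}^2$. By \eqref{eq:entropy}, the bound \eqref{eq:cascade-bound}
also holds for any cascade whose maps $T_i$ preserve the norm and
differential entropy, such as the split-step model of \cite{kyk}. The
stages may have unequal noise variances with sum $\nu$. Indeed, by
approximating $t$ and using lower semicontinuity, Lemma~\ref{lem:noise}
holds with the factor $s/(s+t)$ for all $s,t>0$, and these factors
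telescope as before.
\end{remark}

\begin{remark}[Unequal Input and Output Bandwidths]
The input in Theorem~\ref{thm:main} may occupy only some of the $n$ modes,
and by data processing the receiver may discard some of them. The bound is
then normalized by the number $n$ of modes that propagate and carry noise,
which corresponds to the largest bandwidth in \cite[Remark~1]{ykk}. As in
\cite{ykk}, the theorem concerns the discretized channel, and no claim is
made for the untruncated partial differential equation.
\end{remark}

\section{Conclusion}

For the NLS channel with finitely many modes and white Gaussian noise, the
bound $C\leq\log(1+\snr)$ follows from two elementary facts. Noiseless
propagation leaves white Gaussian laws unchanged, and each addition of
noise contracts the divergence from them by a factor that the chain rule
supplies.

\appendices
\section{Convergence of the Cascade}
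\label{app:limit}

The two points below are left implicit in \cite{ykk} and are included for
completeness. It suffices to treat a fixed input $X=x$.

\paragraph{The channel is well defined}
Since $b$ is smooth, \eqref{eq:channel} has a unique continuous solution
up to the first distance $\tau_R$ at which $\norm{Q}\geq R$. Because
$\Re\sum_kq_k^*b_k=0$, It\^o's formula gives
$\E\norm{Q(\min(z,\tau_R))}^2\leq\norm{x}^2+n\nu$. Hence
$\Pr(\tau_R\leq z)\leq(\norm{x}^2+n\nu)/R^2\to0$ as $R\to\infty$, and $Q$
exists on $[0,z]$ almost surely.

\paragraph{The cascade converges to it}
Fix a continuous noise path for which $Q$ exists on $[0,z]$. Let $\tilde
B(\zeta)$ be the value of $B$ at the last point $z_i\leq\zeta$. By uniform
continuity, $\delta_N\eqdef\sup_{[0,z]}\norm{\tilde B-B}\to0$. The
solution $\tilde Q$ of \eqref{eq:channel} with $\tilde B$ in place of $B$
follows the noiseless flow between the points $z_i$ and jumps by $V_i$ at
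$z_i$. Thus $\tilde Q(z)=Y_N$.

Put $u=\norm{\tilde Q-Q}$. Let $L$ be a Lipschitz constant of
$b(\zeta,\cdot)$, for all $\zeta\in[0,z]$, on the ball of radius
$1+\max_{[0,z]}\norm{Q}$. If $\tau\leq z$ and $u<1$ on $[0,\tau)$, then
\[
u(\zeta)\leq\delta_N+L\int_0^\zeta u(\xi)\,\der\xi,\qquad
0\leq\zeta\leq\tau,
\]
so $u(\tau)\leq\delta_Ne^{Lz}$ by Gronwall's lemma. Once
$\delta_Ne^{Lz}<1$, there can be no first point at which $u\geq1$. As $u$
is right-continuous, there is then no such point at all. Taking $\tau=z$
gives $\norm{Y_N-Q(z)}\leq\delta_Ne^{Lz}\to0$.

\end{document}
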